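# How Local Must Incremental Quasi-Newton Methods Be? A Sharp $p^{-1/4}$ Radius for Large Self-Concordant Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental quasi-Newton methods use one gradient and one Hessian-vector product per step, and their fast rates hold near the solution. We determine how near it must be when the objective is an average of $n$ self-concordant losses on $\mathbb R^p$ and $n$ is a large polynomial in $p$. Let $R\le1$ bound the initial distance and gradient, measured with a known upper bound on the average Hessian at the starting point. We give a randomized method that reaches accuracy $\epsilon$ in $\tilde O(1+Rp^{1/4}+\log(1/\epsilon))$ passes, with no dependence on any condition number. Conversely, once $Rp^{1/4}$ exceeds a constant, every randomized method using values, gradients and Hessian-vector products needs $\Omega((Rp^{1/4})^{1/10})$ passes merely to halve the optimality gap. The radius within which polylogarithmically many passes suffice is therefore $p^{-1/4+o(1)}$. With full component Hessians, $O(\log(1/\epsilon))$ passes suffice for all $R\le1$, so quasi-Newton information is polynomially weaker than Newton information. All bounds count oracle calls.

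## 1. Formulation and Context

We study the finite-sum problem

$$f^*=\min_{x\in\mathbb R^p} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with self-concordant losses $f_i$ and $n\gg p$. Examples include least squares, Poisson likelihoods with linear intensity, log-optimal portfolios, and logarithmic barriers. After scaling, the class also contains all strongly convex losses with Lipschitz Hessians.

An *oracle call* takes an index $i$, a point $x$ and a direction $u$. It returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)u$, or a separating hyperplane if $x\notin\operatorname{dom}f_i$. A *pass* means $n$ calls, with indices chosen freely.

Incremental Newton [16] and quasi-Newton [13] methods aggregate one model per loss and converge superlinearly near the solution. Gao, Koppel and Ribeiro [9] brought in the greedy update of [17] to make the quasi-Newton rate explicit. Later work reduced the cost per step [11] and improved the rate after $k$ passes to $(1-1/p)^{\Omega(k^2)}$ [12]. These results require a neighborhood determined by the conditioning of the individual losses. The guarantees for variance-reduced Newton steps [7] also depend on conditioning.

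Self-concordance removes this dependence for Newton's method, but it behaves badly under averaging. It is $nf$ that is self-concordant, so the classical region of fast convergence has radius about $n^{-1/2}$ in the norm of $\nabla^2f$. From radius $R$, the path-following bound of [8] is $\tilde O(1+R\sqrt n)$ full Newton steps. Recent near-optimal bounds for finite sums [19, 21] use full Hessians and Euclidean Lipschitz conditions. The lower bounds of [1] restrict the linear algebra a method may perform.

This leaves two questions. How large is the region in which an incremental quasi-Newton method can converge at a rate essentially free of $n$, $p$ and conditioning? Is it as large as the region available with full Hessians? We show that its radius is $p^{-1/4+o(1)}$, and that the second answer is no.

The exponent has a short explanation. The model of a loss with Hessian $H$ remains valid after a displacement $h$ if $h^\top Hh\lesssim1$. A few products with $H$, taken before $h$ is known, give an estimate of $\|Hh\|$, and $h^\top Hh\le\|Hh\|\|h\|$. If the average Hessian is at most $I$ and $\|h\|\le R$, a typical loss has $\operatorname{tr}H\lesssim p$ and $h^\top Hh\lesssim R^2$. The computable bound is then about $\sqrt p\,R^2$. Our lower bound shows that no adaptive use of a few products does substantially better.

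Several tools are borrowed. Refreshing only stale terms goes back to Karmarkar [10], and detecting them with sketches is central to [2]. We use constraint sampling [3, 5] and uniform sampling for leverage scores [6]. The lower bound uses chain functions [14, 20], links placed at random indices [1], and the reduction of adaptive matrix-vector algorithms to block Krylov data [4]. The main new steps are the refresh count in Appendix B.1 and the hiding result, Lemma 6.

## 2. Incremental Sketched Path Following

The method receives a point $x^0$, a matrix $M\succeq\nabla^2f(x^0)$ and a radius $R\le1$. Change coordinates so that $x^0=0$ and $M=I$, and enlarge $R$ to $p^{-1/4}$ if it is smaller. Throughout, $p\ge2$, $L=\log(np)$, and $c,C$ denote positive absolute constants. Write

$$H_i(x)=\nabla^2f_i(x),\qquad \ell_i(x;z)=f_i(z)+\langle\nabla f_i(z),x-z\rangle,\qquad D_i(x,z)=f_i(x)-\ell_i(x;z),$$

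and put $\varphi_i(x)=D_i(x,0)$. Functions equal $+\infty$ outside their domains, and $\|h\|_H^2=h^\top Hh$.

**Initialization:** Set

$$\beta=\frac1{600p^2},\quad r=\frac{\beta}{12p^{26}},\quad \xi=\frac{\beta r^6}4,\quad a=\frac r{4R},\quad \lambda_k=\frac{(1-a)^{k-1}}a .$$

Let $N$ be the first index with $\lambda_N\le\beta$, so that $Nr=O(R\log p)$. Draw a list $S$ of $m=Np^{32}$ independent uniform indices, and let $\Theta=100m$. Define

$$\mathcal C=\{x:\|x\|\le R,\ \varphi_j(x/(1-\beta)^2)\le\Theta\text{ for all }j\in S\},\qquad P_k(x)=f(x)+\tfrac{\lambda_k}2\|x\|^2.$$

The first phase tracks the minimizers $\bar x^k$ of $P_k$ over $\mathcal C$. Put $\bar x^0=0$.

**Curvature update:** To *refresh* loss $i$ at step $k$, set its anchor $z_i=x^k$. Store its tangent and the sketch $Y_i=G^\top H_i(z_i)$. Here $G$ is a fresh Gaussian matrix with $O(L)$ columns and $\mathbb E\,GG^\top=I$.

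All losses are refreshed at step $0$. Those with $\|Y_i\|_F>p^{32}$ at that step are *stiff* and are never refreshed again. Every other loss is classified after each refresh.

- It is *soft* if $\|Y_i\|_F\le1/(128r^2)$. It is next refreshed at the first step with
$$\|Y_i(x^k-z_i)\|\,\|x^k-z_i\|>1/64.\tag{2}$$
- Otherwise it is *hard*, and we test whether $\varphi_i(z_i/(1-\beta))\le\Theta$. It is refreshed at the next step divisible by $p^{10}$.

Stiff losses, and hard losses that failed their latest test, are called *exact*. The rest are *covered*.

**Variable update:** Minimize $P_{k+1}$ over $\mathcal C\cap B(x^k,r)$ to error $\xi/2$ by the ellipsoid method, where $B$ denotes a closed Euclidean ball. Evaluate the exact losses individually and estimate the sum of the covered losses by sampling. If $\tilde x$ is the result, set $x^{k+1}=(1-\xi/2)\tilde x$.

**Final phase:** One *round* starts from a point $y$. Let $\epsilon$ be the target accuracy, $s=p^2$, and $H_i=H_i(y)$. Sample $s$ uniform indices, compute their Hessians, and form

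$$A=\frac{s\epsilon}{(1+\|y\|)^2}I+\sum_{j\text{ sampled}}H_j.$$

Estimate each $\operatorname{tr}(A^{-1}H_i)$ within a factor $2$ using $O(L)$ Gaussian probes. Loss $i$ is *active* if its estimate is at least $1/2$, and *passive* otherwise. Compute the active Hessians in full. From $O(s\log p)$ further sampled Hessians, construct $\hat E$ with

$$E\preceq\hat E\preceq3E,\qquad E=\frac nsA+\sum_{i\text{ passive}}H_i.\tag{3}$$

Reset all anchors to $z_i=y$ and use the aggregated model

$$Q(x)=\sum_i\ell_i(x;z_i)+2\sum_{i\text{ active}}d_i(x)^2+2\|x-y\|_{\hat E}^2,\qquad d_i(x)=\|x-z_i\|_{H_i(z_i)}.\tag{4}$$

Starting at $y$, move along the segment toward the minimizer of $Q$. Whenever some $d_i$ reaches $1/8$, set $z_i=x$, recompute that tangent and Hessian, and continue with the new model. Stop on reaching the minimizer.

**Algorithm 1**

1. For $k=0,\dots,N-1$, perform the refreshes that are due, then the variable update.
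2. Set $y=x^N$.
3. Run $C\log(1/\epsilon)$ rounds of the final phase. Accept a round's result only if it decreases $f$.

The first phase and each round are aborted if they exceed the call budgets derived in Appendix B.

## 3. Convergence Analysis

We make one assumption on the losses and one on the starting point.

**Assumption 1.** *Each $f_i$ is convex and $C^3$ on an open convex domain, tends to $+\infty$ at its boundary, and satisfies $|\nabla^3f_i(x)[h,h,h]|\le2\|h\|_{H_i(x)}^3$. The average $f$ has a minimizer $x^*$.*

**Assumption 2.** *The method is given $x^0\in\operatorname{dom}f$, $M$ and $R\le1$ such that*

$$0\prec\nabla^2f(x^0)\preceq M,\qquad\|x^0-x^*\|_M\le R,\qquad\|\nabla f(x^0)\|_{M^{-1}}\le R.$$

Component Hessians may be singular, and $\nabla^2f(x^0)$ may be arbitrarily ill-conditioned relative to $M$. The initialization in [9] needs a good upper approximation of every component Hessian. Here an upper bound on their average is enough. By convexity, $f(x^0)-f^*\le R^2$.

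The following lemma controls changes of curvature at any distance.

**Lemma 1.** *Under Assumption 1, for $x,z\in\operatorname{dom}f_i$,*

$$H_i(x)\preceq64\,(1+D_i(z,x))^2H_i(z),\qquad\min\{\|x-z\|^2_{H_i(x)},1\}\le12\,D_i(x,z).\tag{5}$$

Both main results are governed by the single parameter

$$\theta=Rp^{1/4}.$$

**Theorem 2.** *Let Assumptions 1–2 hold and let $0<\epsilon<1/2$. With probability at least $2/3$, Algorithm 1 returns $x$ with $f(x)-f^*\le\epsilon$. Its number of oracle calls is at most*

$$Cn\big[(1+\theta)L^2+L\log(1/\epsilon)\big]+p^{C}L^2\log(1/\epsilon).$$

When $n$ is a sufficiently large power of $p$, the last term is absorbed. The method then takes polylogarithmically many passes for $R\le p^{-1/4}$, and $\tilde O(p^{1/4}+\log(1/\epsilon))$ passes for every $R\le1$.

**Theorem 3.** *There are absolute constants $\theta_0,c,C$ with the following property. Let $R\le1$, $\theta\ge\theta_0$ and $n\ge Cp\log p$. For every randomized method making at most $cn\theta^{1/10}$ oracle calls, there is an instance satisfying Assumptions 1–2 on which its output $x$ obeys*

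$$f(x)-f^*>\tfrac12\big(f(x^0)-f^*\big)\ge1/p$$

*with probability at least $0.9$. The instance also satisfies $\nabla^2f_i\succeq M/2$ throughout $\operatorname{dom}f_i$, for every $i$.*

The method may use unlimited memory and computation, and choose indices, points and directions adaptively. It even knows the initial average Hessian within a factor $2$.

To see the threshold, take $\epsilon=1/p$ and let $n$ be a sufficiently large fixed power of $p$. At radius $p^{-1/4}$, $O(\log^2p)$ passes suffice. At radius $p^{-1/4+\delta}$, for fixed $0<\delta\le1/4$, every method needs $\Omega(p^{\delta/10})$ passes.

Two comparisons show what the oracle and the order of visits contribute.

**Proposition 4.** *Suppose each call also returns the full Hessian of the selected loss.*

*(a) Under Assumptions 1–2, a deterministic method reaches accuracy $\epsilon<1/2$ with $O(n\log(1/\epsilon))$ calls.*

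*(b) Let $T\ge1$ be an integer with $2T<p$ and $60T^2/\sqrt n\le R\le1$. For every deterministic method that visits the losses cyclically, there is an instance satisfying Assumptions 1–2 on which $T-1$ passes do not halve the gap.*

Part (a) and Theorem 3 separate Newton from quasi-Newton information by a power of $p$. Part (b) covers the cyclic schemes of [9, 11, 12, 13, 16]. For large polynomial $n$ and $R=p^{-1/4}$, they need $\Omega(p)$ passes on this class, while Algorithm 1 needs polylogarithmically many.

The results have the following limits.

- Above the threshold, we do not determine the exponent of $\theta$ between $1/10$ and $1$.
- The power of $p$ in Theorem 2 is large, and we do not claim $O(p^2)$ arithmetic per step.
- Theorem 2 gives a linear rate. Theorem 3 restricts the onset of any fast rate, including a superlinear one.
- Theorem 3 does not treat a Hessian diagonal, which greedy coordinate rules use, as a single call. Proposition 4(b) does allow it.

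## References

[1] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. *ICML*, 2017.

[2] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

[3] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102, 2005.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[7] M. Dereziński. Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches. arXiv:2206.02702.

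[8] P. Dvurechensky and Y. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022.

[9] Z. Gao, A. Koppel, and A. Ribeiro. Incremental greedy BFGS: An incremental quasi-Newton method with explicit superlinear rate. *OPT Workshop*, 2020.

[10] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4, 1984.

[11] A. Lahoti, S. Senapati, K. Rajawat, and A. Koppel. Sharpened lazy incremental quasi-Newton method. arXiv:2305.17283.

[12] Z. Liu, L. Luo, and B. K. H. Low. Incremental quasi-Newton methods with faster superlinear convergence rates. *AAAI*, 2024.

[13] A. Mokhtari, M. Eisen, and A. Ribeiro. IQN: An incremental quasi-Newton method with local superlinear convergence rate. *SIAM Journal on Optimization*, 28, 2018.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

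[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] A. Rodomanov and D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. *ICML*, 2016.

[17] A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. arXiv:2002.00657.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[19] A. Tsedenov and D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[21] X. Zhang, L. Chen, Z. Li, and J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040.

## Appendix A. Tools and Proof of Lemma 1

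Let $d=\|x-z\|_{H_i(z)}$ and $\omega(d)=d-\log(1+d)\ge d^2/(2+2d)$. The standard inequalities [15, §4.1] give

$$\begin{aligned}&D_i(x,z)\ge\omega(d),\\&(1-d)^2H_i(z)\preceq H_i(x)\preceq(1-d)^{-2}H_i(z)&&\text{if }d<1,\\&D_i(x,z)\le d^2&&\text{if }d\le1/2.\end{aligned}\tag{6}$$

In particular, $d<1$ implies $x\in\operatorname{dom}f_i$. For singular Hessians, add $t\|x\|^2$ and let $t\downarrow0$.

We use two concentration facts.

- For $\Sigma\succeq0$, the mean of $t$ independent forms $g^\top\Sigma g$, with $g\sim N(0,I)$, is within a factor $2$ of $\operatorname{tr}\Sigma$ with probability at least $1-2e^{-ct}$.
- Suppose $0\preceq X\preceq\kappa\,\mathbb EX$ and $\mathbb EX\succ0$. The mean of at least $C\kappa\log p$ independent copies of $X$ lies between $\frac12\mathbb EX$ and $\frac32\mathbb EX$ with probability at least $0.99$. This is the matrix Chernoff bound [18].

*Proof of Lemma 1.* Put $D=D_i(z,x)$ and take $\|h\|_{H_i(z)}\le1/2$. Choose its sign so that $\langle\nabla f_i(z)-\nabla f_i(x),h\rangle\le0$. Then (6) gives $D_i(z+h,x)\le D+1/4$. Since $\omega(d)\ge(d-1)/2$,

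$$\|h\|_{H_i(x)}\le\|z+h-x\|_{H_i(x)}+\|z-x\|_{H_i(x)}\le4D+5/2.$$

Homogeneity proves the first claim.

For the second, if $d\le1/2$ then $\|x-z\|^2_{H_i(x)}\le4d^2\le12\omega(d)$. Otherwise $\omega(d)\ge1/12$. ∎

## Appendix B. Proof of Theorem 2

We write $\operatorname{avg}_i$ for $\frac1n\sum_i$.

### B.1. The first phase

We show that $f(x^N)-f^*\le1/(200p^2)$ with probability at least $0.9$, at a cost of $Cn(1+\theta)L^2+p^CL^2$ calls.

**The exact path.** Since $0\in\mathcal C$, we have $\lambda_k\|\bar x^k\|^2\le2R^2$. Optimality and monotonicity of $\nabla f$ give $\|\bar x^1\|\le\|\nabla f(0)\|/\lambda_1\le r/4$. For $k\ge1$, adding the optimality conditions at consecutive points gives

$$\lambda_{k+1}\|\bar x^{k+1}-\bar x^k\|^2\le a\lambda_k\langle\bar x^k,\bar x^{k+1}-\bar x^k\rangle .$$

Hence

$$\|\bar x^{k+1}-\bar x^k\|\le2a\|\bar x^k\|\le r/2.\tag{7}$$

Call a point of $\mathcal C$ a $\xi$-minimizer of $P_k$ if its value is within $\xi$ of the minimum. Since $\lambda_k\ge\beta/2$, such a point is within $r^3$ of $\bar x^k$. We prove by induction that $x^k$ is a $\xi$-minimizer for $k\ge1$. Given this at step $k$, or $x^0=0$, all $\xi$-minimizers of $P_{k+1}$ lie in $B(x^k,r)$.

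**Validity of the sketches.** The points $\bar x^k$ depend only on $S$. Condition on $S$ and the past when a sketch $Y$ of $H=H_i(z)$ is drawn. By concentration and a union bound, with probability at least $0.99$ all sketches have two properties:

- $\|Y\|_F$ is within a factor $2$ of $\|H\|_F$;
- $\|Y(\bar x^k-z)\|$ is within a factor $2$ of $\|H(\bar x^k-z)\|$ for every $k$.

For a soft loss, $\|H\|\le1/(64r^2)$. Replacing $\bar x^k$ by $x^k$ therefore changes either of the last two norms by at most $r/64$. With $h=x^k-z$, so that $\|h\|\le2$, we obtain

$$\text{(2) fails}\ \Rightarrow\ \|h\|_H^2\le\|Hh\|\|h\|\le\tfrac1{16},\qquad\text{(2) holds}\ \Rightarrow\ \|Hh\|\|h\|\ge\tfrac1{256}.\tag{8}$$

**Covered losses are bounded.** Consider step $k$ after its refreshes. For a soft loss, (8) shows that $\|x-z_i\|_{H_i(z_i)}\le1/2$ on $B(x^k,2r)$. Thus $0\le D_i(x,z_i)\le1$ there.

A non-stiff loss has $\|H_i(0)\|\le2p^{32}$, so $\varphi_i\le1$ on $B(0,p^{-16}/4)$. By convexity and $\beta p^{-16}/4=3p^{10}r$,

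$$\varphi_i(w)\le\Theta\quad\Longrightarrow\quad\varphi_i\le\Theta\ \text{ on }B\big((1-\beta)w,\,3p^{10}r\big).\tag{9}$$

A hard anchor is within $p^{10}r$ of $x^k$. If it passed its test, (9) gives $0\le\varphi_i\le\Theta$ on $B(x^k,2r)$.

So each covered loss is a known affine function plus a convex remainder taking values in $[0,\Theta]$ on $B(x^k,2r)$. The remainder's gradient has norm at most $\Theta/r$ on $B(x^k,r)$. By Hoeffding's inequality, $p^CL$ samples estimate the covered contribution to $f$ and $\nabla f$ within $\xi/16$. With probability at least $0.99$, all estimates used below are this accurate.

**The variable update.** Since $H_i(0)\preceq nI$, the ball $B(0,r/\sqrt n)$ lies in $\mathcal C$, and $P_{k+1}\le f(0)+1$ on it. Taking convex combinations with $\bar x^{k+1}$ shows that the $\xi/4$-minimizers contain a ball of radius $\xi r/(16\sqrt n)$.

Run $O(p^2L)$ ellipsoid iterations. A center outside $\mathcal C\cap B(x^k,r)$, or outside the domain of an exact loss, yields a valid separating cut. At any other center, cut using the estimated gradient of $P_{k+1}$, and stop if that estimate is zero.

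By the volume bound, at some feasible center $x$ the estimate $\hat g$ satisfies $\langle\hat g,w-x\rangle\ge0$ for a $\xi/4$-minimizer $w$. Convexity gives $P_{k+1}(x)\le P_{k+1}(w)+\xi/16$. The feasible center $\tilde x$ with the best estimated value is therefore a $\xi/2$-minimizer.

Shrinking it toward $0$ adds at most $\xi R^2/2$ to the error, which completes the induction. Moreover,

$$\tfrac\xi2\langle\nabla f(x^{k+1}),\tilde x\rangle\le f(\tilde x)-f(x^{k+1})\le P_{k+1}(\tilde x)-P_{k+1}(x^{k+1})\le\tfrac\xi2 .$$

Consequently, for every $k$,

$$\operatorname{avg}_iD_i(0,x^k)=f(0)-f(x^k)+\langle\nabla f(x^k),x^k\rangle\le2.\tag{10}$$

**Final accuracy.** We have $\operatorname{avg}_i\varphi_i(x^*)\le-\langle\nabla f(0),x^*\rangle\le1$. Markov's inequality and $\Theta=100m$ give $(1-\beta)^2x^*\in\mathcal C$ with probability at least $0.99$. Comparing with this point,

$$f(x^N)-f^*\le\xi+2\beta+\beta/2\le1/(200p^2).$$

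**Average growth and movement.** Define

$$\tau_i=1+\operatorname{tr}H_i(0),\qquad\gamma_{ik}=\sqrt{\operatorname{tr}H_i(x^k)/\tau_i},\qquad e_{ik}=\min\{\|x^{k+1}-x^k\|_{H_i(x^k)},1\}.$$

We claim that

$$\operatorname{avg}_i\tau_i\le2p,\qquad\operatorname{avg}_i\gamma_{ik}\le24,\qquad\operatorname{avg}_ie_{ik}^2\le48r^2.\tag{11}$$

The first bound follows from $\nabla^2f(0)\preceq I$, as does the third for $k=0$. The second follows from (5) and (10).

For $k\ge1$, let $w$ be the midpoint of $x^k$ and $x^{k+1}$. Using $P_{k+1}(x^{k+1})\le P_{k+1}(\bar x^k)+\xi$, then (7) and $a\lambda_k\le1$, we get

$$\begin{aligned}\operatorname{avg}_iD_i(x^k,w)&\le f(x^k)+f(x^{k+1})-2f(w)\\&\le P_k(x^k)+P_k(x^{k+1})-2P_k(\bar x^k)\\&\le2\xi+\tfrac{a\lambda_k}2\big(\|x^{k+1}\|^2-\|\bar x^k\|^2\big)\\&\le2\xi+6a^2R^2+r^3\le r^2.\end{aligned}$$

The second inequality of (5) now proves the claim.

**Refreshes of soft losses.** Suppose loss $i$ receives a soft anchor at step $j$ and triggers (2) at step $k$. By (6) and (8), its Hessians at steps $j\le l<k$ are within a factor $2$ of $H=H_i(x^j)$. Since $\|H\|\le1/(64r^2)$, the truncation in $e_{il}$ is inactive at these steps. With $h=x^k-x^j$,

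$$\frac1{256}\le\sqrt{\operatorname{tr}H}\,\|h\|_H\|h\|\le C\Big(\sum_{l=j}^{k-1}\sqrt{\gamma_{il}}\,e_{il}\Big)\Big(\sum_{l=j}^{k-1}r\sqrt{\gamma_{il}\tau_i}\Big).$$

Take square roots and sum over all such events. For each loss the intervals are disjoint. Cauchy–Schwarz and (11) bound the number of events by

$$C\Big(\sum_{i,l}\sqrt{\gamma_{il}}\,e_{il}\Big)^{1/2}\Big(\sum_{i,l}r\sqrt{\gamma_{il}\tau_i}\Big)^{1/2}\le C(nNr)^{1/2}(nNr\sqrt p)^{1/2}\le Cn\theta\log p.\tag{12}$$

**Refreshes of hard losses.** Each such refresh removes a hard anchor. That anchor was created either by an event counted in (12) or at a step divisible by $p^{10}$. Hölder's inequality gives

$$\operatorname{avg}_i(\operatorname{tr}H_i(x^k))^{1/3}=\operatorname{avg}_i\gamma_{ik}^{2/3}\tau_i^{1/3}\le Cp^{1/3}.$$

A hard anchor has trace at least $1/(256r^2)$. Hence at most $Cn(pr^2)^{1/3}\le Cnp^{-55/3}$ hard anchors are created at any one step. Only $O(p^{18}\log p)$ steps are divisible by $p^{10}$, so they add $O(n)$ refreshes.

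**Exact losses.** At most $2np^{-31}$ losses are stiff, because $\sum_i\operatorname{tr}H_i(0)\le np$.

For fixed $k$, the point $\bar x^k$ violates the constraint of a fresh uniform index with probability at most $p/(m+1)$ [3, 5]. To see this, consider $m+1$ sampled constraints. Helly's theorem, applied with the strict sublevel set of $P_k$ in $B(0,R)$, shows that at most $p$ of them determine the unique minimizer. Removing any other leaves it unchanged, and exchangeability gives the bound.

If a non-stiff loss satisfies its constraint at $\bar x^k$, then (9) shows that it passes the test at $x^k$. So, by Markov's inequality, with probability at least $0.99$ at most $100nNp/m=100np^{-31}$ losses ever fail a test. Evaluating exact losses therefore costs

$$O(N\cdot p^2L\cdot np^{-31})=O(nL)$$

calls. Each refresh costs $O(L)$ calls. Sampling and checking the constraints in $S$ cost $p^CL^2$ in total. This proves the claim for the first phase.

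### B.2. The final phase

Suppose $\Delta=f(y)-f^*$ lies in $[\epsilon,1/(200s)]$. We show that one round reduces $\Delta$ by a constant factor with probability at least $1/2$, using $O((n+p^3)L)$ calls.

**The sampled matrices.** Put $h=x^*-y$. Since $\operatorname{avg}_iD_i(y,x^*)=\Delta$, Lemma 1 gives

$$\operatorname{avg}_i\min\{\|h\|_{H_i}^2,1\}\le12\Delta.$$

With probability at least $0.9$, the sum of these truncated terms over the sample is at most $120s\Delta<1$. No sampled term is then truncated. As $\|h\|\le1+\|y\|$, we get $\|h\|_A^2\le121s\Delta<1$.

Let $t_i=\operatorname{tr}(A^{-1}H_i)$. Exchangeability of $s+1$ samples gives

$$\mathbb E\operatorname{avg}_i\frac{t_i}{1+t_i}\le\mathbb E\operatorname{avg}_i\operatorname{tr}\big(H_i(A+H_i)^{-1}\big)\le\frac p{s+1}.$$

Thus, with probability at least $0.9$, at most $50n/p$ losses have $t_i\ge1/4$. All trace estimates are accurate with probability at least $0.99$. In that case the active Hessians cost $O(n)$ calls, and every passive loss has $H_i\preceq A$.

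For a uniform index $j$, the matrix $nH_j\mathbf 1_{\{j\text{ passive}\}}+(n/s)A$ has mean $E$ and is at most $2sE$. By matrix Chernoff, twice a sample mean satisfies (3) with probability at least $0.99$. Passive losses have $\|h\|_{H_i}^2<1$, so

$$\|h\|_{\hat E}^2\le3(121+12)n\Delta\le400n\Delta.\tag{13}$$

**Cost of the walk.** Let $F=nf$ and $V(x)=\sum_{i\text{ active}}d_i(x)^2+\|x-y\|_{\hat E}^2$. While $\|x-y\|_A\le1/2$, (6) gives

$$F(x)\le\sum_i\ell_i(x;z_i)+V(x)=Q(x)-V(x).$$

Moving does not increase $Q$ at the current point, and each anchor update decreases it by at least $1/64$. Therefore

$$V(x)\le F(y)-F(x)\le n\Delta.\tag{14}$$

This implies $\|x-y\|_A^2\le s\Delta<1/4$, so by continuity the condition holds throughout the walk. There are at most $64n\Delta$ anchor updates. They cost $O(pn\Delta)=O(n)$ calls.

**Progress.** At the final point $x$, stationarity of $Q$ gives

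$$\sum_i\nabla f_i(z_i)=-4\sum_{i\text{ active}}H_i(z_i)(x-z_i)-4\hat E(x-y).$$

For $H\succeq0$ we have $\langle H(x-z),x^*-x\rangle\le\|x-z\|_H\|x^*-z\|_H$. Apply the first inequality of (6) at each anchor to obtain

$$F(x^*)\ge\sum_i\ell_i(x;z_i)+\sum_{i\text{ active}}\big[\omega(d_i(x^*))-4d_i(x)d_i(x^*)\big]-4\|x-y\|_{\hat E}\|h\|_{\hat E}.$$

For $0\le b\le1/2$, we have $\min_{t\ge0}(\omega(t)-bt)=b+\log(1-b)\ge-b^2$. Each bracket is therefore at least $-16d_i(x)^2$.

Writing $\Gamma=F(y)-F(x)$ and using (13)–(14),

$$n\Delta\le\Gamma+17V(x)+80\sqrt{V(x)\,n\Delta}\le18\Gamma+80\sqrt{\Gamma n\Delta}.$$

Hence $\Gamma\ge cn\Delta$.

Rounds use fresh randomness and never increase the accepted value. So $C\log(1/\epsilon)$ rounds reach accuracy $\epsilon$ with probability at least $0.9$. Combining the two phases proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

### C.1. Hiding one direction

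The next lemma adapts the block Krylov reduction of [4] to include a side vector. We give its proof for completeness.

**Lemma 5.** *Let $(H,b)$ be a random symmetric matrix and vector whose law is invariant under $(H,b)\mapsto(OHO^\top,Ob)$ for orthogonal $O$. Let $g_1,\dots,g_k$ be independent standard Gaussian vectors, independent of $(H,b)$, with $(k+1)^2<p$. Fix a deterministic algorithm making $k$ products with $H$. There is a map, not depending on the law of $(H,b)$, that sends $\big(b,(H^jg_i)_{i\le k,\,0\le j\le k}\big)$ to a pair distributed as $(b,\text{transcript})$.*

*Proof.* Give the algorithm extra information as follows. After step $t$ it knows

$$\mathcal D_t=(H^ju_i:\ i\le t,\ i+j\le t+1),$$

whose span is $V_t$. It chooses a unit vector $u_{t+1}\perp V_t$ such that its next query lies in $V_t+\operatorname{span}(u_{t+1})$. Then $\mathcal D_{t+1}$ determines the answer.

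Conditional on $\mathcal D_t$, the law of $(H,b)$ is invariant under orthogonal maps fixing $V_t$ pointwise. This follows by induction, because those maps preserve the preceding conditional law and all the new observations.

We construct orthogonal matrices $O_t$, starting from $O_0=I$, as functions of $(H^jg_i:i\le t,\ i+j\le t+1)$. They have two properties:

1. $(O_tHO_t^\top,O_tb)$ has the law of $(H,b)$.
2. In the run on this rotated pair, each $O_t^\top u_i$ with $i\le t$ is a known linear combination of the $H^jg_l$ with $l+j\le i$.

The second property makes the run's data $\mathcal D_t$ computable from the available Krylov vectors.

Let $w$ be the normalized projection of $O_tg_{t+1}$ onto $V_t^\perp$. Given $\mathcal D_t$, it is independent of the rotated pair. Let $U$ be the reflection exchanging $w$ and $u_{t+1}$, and put $O_{t+1}=UO_t$.

Since $U$ fixes $V_t$, it preserves $\mathcal D_t$ and the conditional law of the pair. Also, $O_{t+1}^\top u_{t+1}=O_t^\top w$ has the required form. This completes the induction. Output $O_kb$ and the resulting transcript. ∎

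We now define the hiding matrix. Put $q=2k+1$, assume $q(k+4)\le p/2$, and set $\Lambda=p/(q(k+4))$. Let $\nu_1,\dots,\nu_q$ be the roots of the degree-$q$ Chebyshev polynomial, rescaled to $[0,\Lambda]$.

Let $W$ have uniformly random eigenvectors, with each $\nu_l$ of multiplicity $k+4$ and all other eigenvalues zero. Then $\mathbb EW=I/2$. Let $\Pi$ project onto $\ker W$. For an independent $b\sim N(0,I/p)$ and $K>0$, define

$$W^b=W+K(\Pi b)(\Pi b)^\top .$$

**Lemma 6.** *For every randomized algorithm that makes $k$ matrix-vector products without seeing $b$, the laws of $(b,\text{transcript})$ under $W$ and under $W^b$ have total variation distance at most $Ck^7K/\sqrt p$.*

In other words, an eigenvalue almost as large as $\sqrt p$ stays hidden even if its approximate direction is disclosed afterwards.

*Proof.* Fix the algorithm's randomness. By Lemma 5, it suffices to compare the Krylov data. Both laws are rotation invariant, so it suffices to compare their Gram matrices.

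Put $g_0=\sqrt p\,b$ and $Z=[g_0,\dots,g_k]$. The Gram matrix is determined by $Z^\top Z$ and the matrices $Z^\top H^jZ$, $1\le j\le2k$, *with their $(0,0)$ entries omitted*.

Let $S_l$ be the Gram matrix of the columns of $Z$ projected onto the $\nu_l$-eigenspace of $W$. Define $S_0$ likewise for the kernel. These matrices are independent, and $S_1,\dots,S_q$ are Wishart of dimension $k+1$ with $k+4$ degrees of freedom. The quantities

$$\mu=K\|\Pi b\|^2,\qquad\zeta=Z^\top\Pi b/\|\Pi b\|$$

are functions of $S_0$. For every polynomial $\chi$,

$$Z^\top\chi(W^b)Z=\chi(0)S_0+\sum_{l=1}^q\chi(\nu_l)S_l+(\chi(\mu)-\chi(0))\,\zeta\zeta^\top .$$

The same identity without the last term holds for $W$.

Let $\mathcal L_l$ be the Lagrange polynomials at the nodes $\nu_l$, and put $\alpha_l=\mathcal L_l(\mu)-\mathcal L_l(0)$. If $\deg\chi\le2k$, then $\chi(\mu)-\chi(0)=\sum_l\alpha_l\chi(\nu_l)$. Let $\Xi$ be $\zeta\zeta^\top$ with its $(0,0)$ entry set to zero. The observations under $W^b$ are exactly those under $W$ after the substitutions

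$$S_l\longmapsto S_l+\alpha_l\Xi,\qquad l=1,\dots,q.$$

Conditional on $S_0$, these are deterministic shifts.

The Wishart density here is $\rho(S)\propto\det(S)e^{-\operatorname{tr}S/2}$ on the positive definite cone, and its extension by zero is Lipschitz. Its derivative in direction $\Xi$ is $\rho(S)\operatorname{tr}((S^{-1}-I/2)\Xi)$. Since $\mathbb ES^{-1}=I/2$, this derivative has $L^1$ norm at most $(k+1)\|\Xi\|$. The conditional total variation distance is therefore at most

$$(k+1)\|\Xi\|\sum_l|\alpha_l|.$$

On $[-1,1]$, the Lagrange polynomial at a Chebyshev root $t_l$ is $q^{-1}\big(1+2\sum_{j=1}^{q-1}T_j(t_l)T_j(t)\big)$. Thus $|\mathcal L_l|\le2$ on $[0,\Lambda]$. Markov's polynomial inequality gives $|\alpha_l|\le16k^2\mu/\Lambda$ when $\mu\le\Lambda$. The opposite event has probability at most $K/\Lambda$.

Finally, $\zeta_0=\|\Pi g_0\|$, and the other coordinates of $\zeta$ are independent standard Gaussians. Hence $\mathbb E[\mu\|\Xi\|]\le CK\sqrt{pk}$. Substituting $\Lambda\ge cp/k^2$ proves the lemma. ∎

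### C.2. The instance

Set

$$T=\lfloor c_0\theta^{1/10}\rfloor,\qquad k=T^2,\qquad K=(3000T^2/R)^2 .$$

Then $Tk^7K/\sqrt p=O(T^{19}/\theta^2)$. Choose $c_0$ so small that $T$ times the bound of Lemma 6 is at most $0.01$ and $K\le\sqrt p$. Choosing $\theta_0$ large makes $T$ and $p$ as large as needed below. Note that $T\le p^{1/40}$.

Draw independent $v_0,\dots,v_T\sim N(0,I/p)$ and put $b_j=(v_{j-1}-v_j)/\sqrt2$. Draw independent copies $W_1,\dots,W_n$ of $W$, and uniformly random distinct indices $\pi_1,\dots,\pi_T$. Loss $\pi_j$ is called *link $j$*. Put $A_{\pi_j}=W_{\pi_j}^{b_j}$, and $A_i=W_i$ for the other losses.

Define the nonnegative convex function

$$\psi(t)=\begin{cases}0,&t\le0,\\-\log(1-t)-t-t^2/2-t^3/3,&0<t<1,\\+\infty,&t\ge1.\end{cases}$$

It is $C^3$ on its domain, and $\frac32t^2+\psi(t)$ is self-concordant. Indeed, on $(0,1)$ the latter has second derivative at least $(1-t)^{-2}$ and third derivative in $[0,2(1-t)^{-3}]$.

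The losses are

$$f_i(x)=\tfrac12x^\top(I+A_i)x-\log(1-\|x\|^2)-\tfrac R2\langle v_0,x\rangle+\sum_{j:\,\pi_j=i}\psi\Big(\tfrac{\sqrt K}3\langle b_j,x\rangle-1\Big).$$

Take $x^0=0$ and $M=6I$. For $\|x\|\ge1$, the oracle returns the separating hyperplane through $x$ with normal $x$. For a violated link it uses the normal $b_j$.

With probability at least $0.98$, the following all hold:

- The Gram matrix of $v_0,\dots,v_T$ lies between $I/2$ and $2I$. Its expected squared Frobenius distance from $I$ is $O(T^2/p)$.
- $\operatorname{avg}_iA_i\preceq3I$. This follows from matrix Chernoff and $2TK/n\le1$.
- $K\|(I-\Pi_{\pi_j})b_j\|^2\le1$ for every $j$. The sum of these terms has mean $O(TKk^2/p)$.

Call such an instance *valid*. The last property gives $I+A_{\pi_j}\succeq(K/2)b_jb_j^\top$. This supplies the quadratic term needed by $\psi$, so each loss is a sum of self-concordant functions.

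Also $\nabla^2f_i\succeq3I$, $\nabla^2f(0)\preceq6I$, $\|\nabla f(0)\|\le R/\sqrt2$, and $\|x^*\|\le\|\nabla f(0)\|/3$. Thus a valid instance satisfies Assumptions 1–2.

For $t=R/(64T)$, there is a point with $\langle v_j,x\rangle=t$ for all $j$ and $\|x\|^2\le4Tt^2$. All link terms vanish there, so

$$f^*\le-Rt/2+16Tt^2=-\frac{R^2}{256T},\qquad f(0)=0.$$

In particular, the initial gap is at least $2/p$.

Every feasible point has $\langle b_j,x\rangle<6/\sqrt K$ for all $j$. If also $\langle v_T,x\rangle\le1/\sqrt K$, then $\langle v_0,x\rangle\le10T/\sqrt K$, and

$$f(x)\ge-5RT/\sqrt K>-\frac{R^2}{512T}\ge f^*/2.$$

It remains to show that a method making at most $nT/100$ calls usually outputs a point satisfying

$$\|x\|\ge1\quad\text{or}\quad\langle v_T,x\rangle\le1/\sqrt K.\tag{15}$$

### C.3. The links must be found in order

Give the method $v_0$ and divide its run into rounds. Round $j$ ends when it selects index $\pi_j$. At that moment, before answering, reveal $\pi_j$ and $v_j$.

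The method can then simulate this link for the rest of the run. It samples $A_{\pi_j}$ from its conditional law given $b_j$ and the earlier products with that matrix. The matrices are independent given the vectors and indices, so this does not change the joint law of the output and $v_T$.

Consider two games.

- In the *linear game*, a call $(i,x,u)$ to an unrevealed loss returns $A_ix$ and $A_iu$. The method computes the oracle answer as if there were no $\psi$ term.
- The *ideal game* is the same, except that unrevealed links use $W_i$ in place of $A_i$. The method's rules, including its simulation of revealed links, are unchanged.

Stop either game if an unrevealed link is about to receive more than $k$ products. Call a run *good* if it is not stopped, its output satisfies (15), and every answered call to an unrevealed link $l$ has $\|x\|\ge1$ or $\langle b_l,x\rangle<3/\sqrt K$. On a good run, the linear game agrees with the true oracle.

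**The ideal game is usually good.** Analyze it first without stopping. At the start of round $j$, the index $\pi_j$ is uniform among the unrevealed indices, conditional on the method's view. There are at least $n/2$ of these.

Round $j$ therefore needs at least $n/4$ calls with conditional probability at least $1/2$. The budget permits at most $T/25$ such rounds. The probability of completing all $T$ rounds is at most $e^{-cT}\le0.01$.

At most $nT/(50k)$ losses receive more than $k$ products. Link $j$ is among them before round $j$ with probability at most $1/(25T)$. The game is thus stopped with probability at most $0.04$.

During round $j$, the view is independent of $v_j,\dots,v_T$, even conditional on the link indices. In particular, it is independent of $b_l$ for $l>j$. Apply Chebyshev's inequality to the output and to the at most $Tk$ answered calls to unrevealed links. The remaining conditions fail with probability at most $(Tk+1)K/p\le0.01$.

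The ideal game is therefore good with probability at least $0.94$.

**The two games are close.** Record the transcript together with all the $v_j$ and $\pi_j$. Let $\mathbb P_0$ and $\mathbb P$ be its laws in the ideal and linear games. Let $\mathbb P_j$ be its law when only link $j$ uses its true matrix.

In $\mathbb P_0$ and $\mathbb P_j$, all oracle products with link $j$ occur before $v_{j-1}$ is revealed. Until then, every other source of information is independent of $b_j$ and $W_{\pi_j}$. This part of the game is therefore a randomized algorithm of the kind covered by Lemma 6. Given its transcript and $b_j$, the rest of the record is generated in the same way in both games. Hence

$$\operatorname{TV}(\mathbb P_j,\mathbb P_0)\le0.01/T.$$

Adjacent links share a vector, so we combine these bounds through likelihood ratios. Generate each answer from the conditional law of its matrix, updated one product at a time. For link $j$, this law depends only on $b_j$, on that link's earlier queries and answers, and on whether it is true or ideal.

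Let $J_j$ be the product, along the record, of the densities of its true answer laws relative to its ideal answer laws. Use only their absolutely continuous parts. Every other transition is the same in all games. The absolutely continuous parts of $\mathbb P_j$ and $\mathbb P$ relative to $\mathbb P_0$ consequently have densities $J_j$ and $\prod_jJ_j$. Therefore

$$\operatorname{TV}(\mathbb P,\mathbb P_0)=\mathbb E_0\Big(1-\prod_jJ_j\Big)_+\le\sum_j\mathbb E_0(1-J_j)_+=\sum_j\operatorname{TV}(\mathbb P_j,\mathbb P_0)\le0.01 .$$

With probability at least $0.94-0.01-0.02>0.9$, the instance is valid and the true output satisfies (15). Averaging over instances gives a fixed valid instance on which the method fails with probability at least $0.9$. ∎

## Appendix D. Proof of Proposition 4

**(a)** Run the walk (4) with every loss active and $\hat E=0$. By (6), the kernel of each component Hessian is constant on its domain. Since $\nabla^2f(x^0)\succ0$, the model is strictly convex.

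The cost and progress arguments of Appendix B.2 now need no sampling and no smallness condition on $\Delta$. A round costs at most $n+64n\Delta\le65n$ calls, and its decrease satisfies $n\Delta\le18\Gamma$. Each round thus multiplies the gap by at most $17/18$.

**(b)** Let $w=\sqrt{12/n}$, $x^0=0$ and $M=I$. For orthonormal $v_0,\dots,v_T$, take $f_i=0$ for $i>1$ and

$$f_1(x)=n\big(\tfrac12\|x\|^2-R\langle v_0,x\rangle\big)+\sum_{j=1}^T\psi\big(\langle v_{j-1}-v_j,x\rangle/w-1\big).$$

Since $3w^{-2}\sum_j\langle v_{j-1}-v_j,h\rangle^2\le n\|h\|^2$, this loss is self-concordant. Assumption 2 holds because $f$ is $1$-strongly convex, $\nabla^2f(0)=I$ and $\|\nabla f(0)\|=R$.

In $T-1$ passes the method calls $f_1$ only $T-1$ times. Treat its output as call $T$. At call $j$, choose $v_j$ orthogonal to the earlier vectors and to the first $j$ query points. This is possible because $2T<p$.

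All terms with index above $j$ vanish near query $j$, so later choices are consistent with its answer. The output is orthogonal to $v_T$. If it is feasible, then $\langle v_0,x\rangle\le2Tw$, and

$$f(x)\ge-2RTw>-\frac{R^2}{8T}.$$

On the other hand, the point $\frac R{T+1}\sum_jv_j$ shows that $f^*\le-R^2/(4T)$. Since $f(0)=0$, the gap has not been halved. ∎
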